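\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\title{A short analysis of SVRG for quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kahal\'e's convergence theorem for Q-SVRG, a
stochastic variance reduced gradient method for quadratic functions. The
theorem says that an epoch of \(m\) iterations with step-size
\(\alpha\le1/L\) multiplies the expected optimality gap by at most
\(9/(\alpha\mu m)\), where \(L\) and \(\mu\) are the smoothness and strong
convexity constants. Our proof sums a single one-step inequality, obtained by
completing a square. It has the same assumptions and the same range of
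parameters, and gives the constant \(6\) in place of \(9\). A few more lines
lower the constant to \(2\), which we show is optimal.
\end{abstract}

\section{Introduction}
In large-scale learning problems, an exact gradient costs a pass over the
data, whereas an unbiased estimate costs a single observation. The stochastic
variance reduced gradient method (SVRG) of \citet{JZ} uses both. It works in
epochs, and corrects every stochastic gradient of an epoch by means of one
exact gradient, taken at the starting point of that epoch. For smooth and
strongly convex finite sums, SVRG converges linearly \citep{JZ,XZ}. With a
fixed step-size, however, the contraction factor per epoch given by these
analyses stays bounded away from \(0\), no matter how long the epoch is.

More is true for a quadratic function
\begin{equation}\label{eq:f}
f(\theta)=\frac12\theta^TH\theta-c^T\theta,\qquad\theta\in\mathbb{R}^d,
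\end{equation}
such as the objective of a least-squares or ridge regression. Suppose that
\(H\ge\mu I\) with \(\mu>0\), and that one can sample a symmetric matrix \(Q\)
with \(E(Q)=H\) and \(E(Q^2)\le LH\). \citet[Theorem~2.1]{K} shows that
Q-SVRG, a version of SVRG in which each epoch returns the average of its \(m\)
iterates, has a contraction factor of at most \(9/(\alpha\mu m)\) for every
step-size \(\alpha\le1/L\). The proof, the only one we know of, takes five
lemmas. It splits the error into a bias and a variance, calculates the mean of
each iterate, couples the iterates with a second sequence started at the
minimizer, finds the covariance between any two iterates by expanding products
of random matrices, and sums the resulting matrix geometric series.

This paper proves the theorem without any of these steps. Because \(f'\) is
affine, the gradient at the average iterate is determined by two vectors: the
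displacement from the starting point, and the accumulated noise. One
inequality bounds both of them at once. The resulting analysis has the
following features.
\begin{enumerate}
\item It uses only the orthogonality of martingale differences and the
completion of squares. It covers all \(m\ge1\) and all \(\alpha\in(0,1/L]\),
and gives the factor \(6/(\alpha\mu m)\).
\item It bounds the expected squared gradient after one epoch by
\(12/(\alpha m)\) times the initial optimality gap. The constant \(\mu\)
appears only in the last step, where this bound is converted into a bound on
\(f\).
\item An optional refinement gives the factor \(2/(\alpha\mu m)\), in which
\(2\) cannot be replaced by a smaller constant.
\end{enumerate}

\subsection{Other related work}
Summing a stochastic recursion so as to express the error of the average
iterate through a martingale is a classical technique, which goes back to
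\citet{PJ}. \citet{Mou} use such a representation for linear stochastic
approximation with a constant step-size. The plan of our proof is closest to
that of \citet[Sections~4.3 and~5]{Bach}, who bounds the gradient at the
average iterate first and invokes local strong convexity afterwards. That work
assumes bounded stochastic gradients and takes a step-size of order
\(1/\sqrt m\). The squared distance to the starting point of the epoch is part
of the Lyapunov function used by \citet{Reddi} for non-convex SVRG. What we
add to these ideas is inequality~\eqref{eq:step}, which controls a noise that
grows with the iterates, for step-sizes up to and including \(1/L\). The
initial normalization of the problem is as in \citet{K}.

\citet{BM} prove an \(O(1/m)\) rate for averaged stochastic gradient descent
on least-squares problems, and \citet{Jain} give a simplified analysis of that
method. The latter rests on a bias-variance decomposition and on covariances
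between iterates, as does the proof in \citet{K}. The main bounds of these two
papers are stated for rank-one matrices \(Q\), and blow up as the step-size
tends to \(1/L\). For general smooth and strongly convex finite sums,
\citet{Hannah} obtain a contraction factor of order \(\sqrt{L/(\mu m)}\) for
SVRG by decreasing the step-size as \(m\) grows.

Section~\ref{se:algorithm} recalls the algorithm and states the results.
Section~\ref{se:example} gives an example showing that the constant \(2\) is
optimal. The main theorem is proved in Appendix~\ref{se:proof}, and the
refinement in Appendix~\ref{se:sharp}. Neither proof invokes a result from the
papers cited above.

\section{The algorithm and its properties}\label{se:algorithm}
We write \(I\) for the identity matrix, \(\|\cdot\|\) for the Euclidean norm,
and \(\le\) for the positive semidefinite order on symmetric matrices. The
function \(f\) is given by~\eqref{eq:f}, and the assumptions are those of
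\citet{K}.
\begin{description}
\item[Assumption 1 (A1).] There is \(\mu>0\) with \(H\ge\mu I\).
\item[Assumption 2 (A2).] The random \(d\times d\) matrices \(Q_0,Q_1,\dots\)
are symmetric and independent, and there is \(L>0\) with \(E(Q_k)=H\) and
\(E(Q_k^2)\le LH\) for all \(k\).
\end{description}
The matrices \(Q_k\) need not be bounded, positive semidefinite or identically
distributed.

Fix a step-size \(\alpha\in(0,1/L]\). An epoch of length \(m\) started at
\(\theta_0\in\mathbb{R}^d\) calculates \(f'(\theta_0)=H\theta_0-c\), runs the
recursion
\begin{equation}\label{eq:rec}
\theta_{k+1}:=\theta_k-\alpha\bigl(Q_k(\theta_k-\theta_0)+f'(\theta_0)\bigr),
\end{equation}
and returns \(\bar\theta_m:=(\theta_0+\cdots+\theta_{m-1})/m\). Q-SVRG runs
\(l\) epochs in succession. Each one starts at the output of the previous one
and uses an independent copy of the sequence \((Q_k)\). We denote by
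\(T_m^l(\theta)\) the final output when the first epoch starts at \(\theta\).

\subsection{The worst-case analysis}
The minimizer of \(f\) is \(\theta^*:=H^{-1}c\). By A1, every
\(\theta\in\mathbb{R}^d\) satisfies
\begin{equation}\label{eq:gap}
f(\theta)-f(\theta^*)=\frac12f'(\theta)^TH^{-1}f'(\theta)
\le\frac{\|f'(\theta)\|^2}{2\mu}.
\end{equation}
Theorem~2.1 of \citet{K} is inequality~\eqref{eq:main} below with \(9\) in
place of \(6\).

\begin{theorem}\label{th:main}
Under A1 and A2, let \(\alpha\in(0,1/L]\) and \(m\ge1\). For every starting
point \(\theta_0\in\mathbb{R}^d\),
\begin{equation}\label{eq:gradient}
E(\|f'(\bar\theta_m)\|^2)\le\frac{12}{\alpha m}\,(f(\theta_0)-f(\theta^*)).
\end{equation}
Consequently, for all \(\theta\in\mathbb{R}^d\) and \(l\ge1\),
\begin{equation}\label{eq:main}
E(f(T_m^l(\theta)))-f(\theta^*)
\le\Bigl(\frac{6}{\alpha\mu m}\Bigr)^l(f(\theta)-f(\theta^*)).
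\end{equation}
\end{theorem}

The proof absorbs two cross terms by completing squares. Calculating these
terms instead leads to the best constant.

\begin{proposition}\label{pr:sharp}
Theorem~\ref{th:main} remains true with \(4\) in place of \(12\)
in~\eqref{eq:gradient} and \(2\) in place of \(6\) in~\eqref{eq:main}.
\end{proposition}

The complexity bound of \citet{K} thus holds with shorter epochs. Let
\(\kappa:=L/\mu\), and suppose that an exact gradient costs as much as \(n\)
stochastic ones. With \(\alpha=1/L\) and \(m=\lceil2\max(e\kappa,n)\rceil\),
an epoch costs \(O(n+\kappa)\) stochastic gradients and multiplies the
expected gap by at most \(\min(1/e,\kappa/n)\). A relative accuracy
\(\epsilon\in(0,1)\) is then reached in expectation after
\(\lceil\log(1/\epsilon)/\max(1,\log(n/\kappa))\rceil\) epochs.

\section{An extremal example}\label{se:example}
Let \(d=1\), \(H=\mu\in(0,1)\) and \(c=\alpha=L=1\). Let the \(Q_k\) be
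independent, equal to \(1\) with probability \(\mu\) and to \(0\) otherwise.
Then A1 and A2 hold, and \eqref{eq:gap} is an equality. By~\eqref{eq:rec},
\(\bar\theta_m-\theta^*\) is a linear function of \(\theta_0-\theta^*\). Hence
an epoch multiplies the expected gap by a number \(\rho_m\) that does not
depend on the starting point, and \(l\) epochs multiply it by \(\rho_m^l\).

Take \(\theta_0=0\), so that \(\rho_m=E(f'(\bar\theta_m)^2)\) and
\(\theta_{k+1}=(1-Q_k)\theta_k+1\). Then \(\theta_k\) is distributed as
\(\min(G,k)\), where \(G\) is geometric on \(\{1,2,\dots\}\) with parameter
\(\mu\). Thus \(E(\theta_k^2)\) increases to \(E(G^2)=(2-\mu)/\mu^2\). Summing
the recursion gives
\[
-mf'(\bar\theta_m)=\theta_m+\sum_{k=0}^{m-1}(Q_k-\mu)\theta_k.
\]
The terms of the last sum are orthogonal, with second moments
\(\mu(1-\mu)E(\theta_k^2)\), while \(E(\theta_m^2)\) stays bounded. Therefore
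\[
\lim_{m\to\infty}\mu m\rho_m=(1-\mu)(2-\mu).
\]
The limit tends to \(2\) as \(\mu\) goes to \(0\). So, for each \(l\ge1\), no
constant smaller than \(2\) can replace \(6\) in~\eqref{eq:main}.

\section*{Conclusion}
The convergence theorem for Q-SVRG follows from one inequality on the distance
to the starting point of an epoch, and the best constant in that theorem is
\(2\). The argument is specific to quadratic functions. In particular, it uses
the fact that the gradient at the average iterate equals the average of the
gradients.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{se:proof}
It suffices to prove~\eqref{eq:gradient}. Together with~\eqref{eq:gap}, it
gives~\eqref{eq:main} for \(l=1\), and the general case follows by
conditioning on the starting point of each epoch.

Subtract \(\theta_0\) from \(\theta^*\) and from every iterate, and replace
\((H,Q_k,c,\alpha)\) by \((\alpha H,\alpha Q_k,\alpha(c-H\theta_0),1)\). This
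preserves~\eqref{eq:rec} and multiplies both sides of~\eqref{eq:gradient} by
\(\alpha^2\). As \(\alpha L\le1\), we may therefore assume that
\(\theta_0=0\), \(\alpha=1\) and \(E(Q_k^2)\le H\). The initial gap is then
\(\Delta:=f(0)-f(\theta^*)=c^T\theta^*/2\), and the recursion reads
\begin{equation}\label{eq:normalized}
\theta_{k+1}=(I-Q_k)\theta_k+c=\theta_k-f'(\theta_k)-\xi_k,
\qquad\text{where }\xi_k:=(Q_k-H)\theta_k.
\end{equation}
Since \(\theta_k\) is a function of \(Q_0,\dots,Q_{k-1}\), it is independent
of \(Q_k\), and is square-integrable by induction. The \(\xi_k\) are thus
square-integrable martingale differences, and so they are orthogonal.

\subsection{Bounding the displacement and the noise}
Let \(B:=H-H^2\). Expanding the squares and using \(E(Q_k^2)\le H\) gives
\[
0\le E((Q_k-H)^2)\le B
\qquad\text{and}\qquad
E((I-Q_k)^2)\le I-H\le I-B.
\]
Moreover, \(c^TE(I-Q_k)={\theta^*}^TB\) because \(c=H\theta^*\). Squaring
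\(\theta_{k+1}=(I-Q_k)\theta_k+c\), we obtain
\begin{align}
E(\|\theta_{k+1}\|^2)-E(\|\theta_k\|^2)
&\le-E(\theta_k^TB\theta_k)+2{\theta^*}^TB\,E(\theta_k)+\|c\|^2
\label{eq:expand}\\
&\le-\tfrac12E(\theta_k^TB\theta_k)+2{\theta^*}^TB\theta^*+\|c\|^2
\nonumber\\
&\le-\tfrac12E(\|\xi_k\|^2)+4\Delta.\label{eq:step}
\end{align}
The second line uses \((\theta_k-2\theta^*)^TB(\theta_k-2\theta^*)\ge0\). The
third uses \(E((Q_k-H)^2)\le B\) and \({\theta^*}^TB\theta^*=2\Delta-\|c\|^2\).

\subsection{Summing over the epoch}
Let \(S:=\xi_0+\cdots+\xi_{m-1}\), and sum \eqref{eq:normalized}
and~\eqref{eq:step} over \(0\le k<m\). As \(f'\) is affine and the \(\xi_k\)
are orthogonal, the results are
\begin{equation}\label{eq:sums}
-mf'(\bar\theta_m)=\theta_m+S
\qquad\text{and}\qquad
E\bigl(\|\theta_m\|^2+\tfrac12\|S\|^2\bigr)\le4m\Delta.
\end{equation}
Any two vectors satisfy \(\|u+v\|^2\le3(\|u\|^2+\frac12\|v\|^2)\), the
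difference being \(\frac12\|2u-v\|^2\). Hence
\(m^2E(\|f'(\bar\theta_m)\|^2)\le12m\Delta\), which
is~\eqref{eq:gradient}.\qed

\section{Proof of Proposition~\ref{pr:sharp}}\label{se:sharp}
Keep the normalization and notation of Appendix~\ref{se:proof}. As \(B\ge0\),
the eigenvalues of \(H\) lie in \([0,1]\). By~\eqref{eq:normalized},
\(\theta_{k+1}-\theta^*=(I-H)(\theta_k-\theta^*)-\xi_k\), and so
\[
\theta_k=\theta^*-(I-H)^k\theta^*-\sum_{j=0}^{k-1}(I-H)^{k-1-j}\xi_j.
\]
Since the \(\xi_j\) are martingale differences, it follows that
\begin{align*}
{\theta^*}^TB\,(E(\theta_k)-\theta^*)
&=-{\theta^*}^TH(I-H)^{k+1}\theta^*\le0,\\
E(S^T\theta_m)
&=-\sum_{j=0}^{m-1}E\bigl(\xi_j^T(I-H)^{m-1-j}\xi_j\bigr)\le0.
\end{align*}
Inserting the first inequality in~\eqref{eq:expand} shows that
\eqref{eq:step} holds with \(1\) in place of \(\frac12\). Hence
\(E(\|\theta_m\|^2+\|S\|^2)\le4m\Delta\). The second inequality and the
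identity in~\eqref{eq:sums} now give
\[
m^2E(\|f'(\bar\theta_m)\|^2)=E(\|\theta_m+S\|^2)
\le E(\|\theta_m\|^2+\|S\|^2)\le4m\Delta.
\]
This is \eqref{eq:gradient} with the constant \(4\), and \eqref{eq:main} with
the constant \(2\) follows as before.\qed

\begin{thebibliography}{10}

\bibitem[Bach(2014)]{Bach}
Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local
strong convexity for logistic regression. \emph{Journal of Machine Learning
Research} 15, 595--627. arXiv:1303.6149.

\bibitem[Bach and Moulines(2013)]{BM}
Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic
approximation with convergence rate \(O(1/n)\). \emph{Advances in Neural
Information Processing Systems} 26. arXiv:1306.2119.

\bibitem[Hannah et~al.(2018)]{Hannah}
Hannah, R., Liu, Y., O'Connor, D. and Yin, W. (2018). Breaking the span
assumption yields fast finite-sum minimization. \emph{Advances in Neural
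Information Processing Systems} 31. arXiv:1805.07786.

\bibitem[Jain et~al.(2017)]{Jain}
Jain, P., Kakade, S.~M., Kidambi, R., Netrapalli, P., Pillutla, V.~K. and
Sidford, A. (2017). A Markov chain theory approach to characterizing the
minimax optimality of stochastic gradient descent (for least squares).
arXiv:1710.09430.

\bibitem[Johnson and Zhang(2013)]{JZ}
Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent
using predictive variance reduction. \emph{Advances in Neural Information
Processing Systems} 26.

\bibitem[Kahal\'e(2020)]{K}
Kahal\'e, N. (2020). Improved SVRG for quadratic functions. arXiv:2006.01017.

\bibitem[Mou et~al.(2020)]{Mou}
Mou, W., Li, C.~J., Wainwright, M.~J., Bartlett, P.~L. and Jordan, M.~I.
(2020). On linear stochastic approximation: fine-grained Polyak--Ruppert and
non-asymptotic concentration. arXiv:2004.04719.

\bibitem[Polyak and Juditsky(1992)]{PJ}
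Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic
approximation by averaging. \emph{SIAM Journal on Control and Optimization}
30(4), 838--855.

\bibitem[Reddi et~al.(2016)]{Reddi}
Reddi, S.~J., Hefny, A., Sra, S., P\'oczos, B. and Smola, A. (2016).
Stochastic variance reduction for nonconvex optimization. \emph{Proceedings of
the 33rd International Conference on Machine Learning}.

\bibitem[Xiao and Zhang(2014)]{XZ}
Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with
progressive variance reduction. \emph{SIAM Journal on Optimization} 24(4),
2057--2075.

\end{thebibliography}
\end{document}
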